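# The Optimal Shift in Confidence Intervals for the Interquartile Mean

Claude

*Autonomous unpublished manuscript*

## Summary

The paper *Confidence Intervals for the Interquartile Mean* (RLJ, 2026) bounds the interquartile mean (IQM) from below by raising the empirical distribution function by the shift $\sqrt{\ln(1/\delta)/(2n)}$, where $n$ is the number of samples and $1-\delta$ is the confidence level. We determine asymptotically how much of this shift is needed, and we give smaller shifts with guaranteed coverage. The samples must be independent but need not be identically distributed.

## Contribution(s)

1. This paper finds the limiting worst-case failure probability of the shifted IQM whenever it is below $1/2$. This gives the asymptotically smallest valid fixed shift for each $\delta\le0.5$. At $\delta=0.05$ its constant is below $0.92$, compared with $1.22$.
   **Context:** The answer depends on a Brownian bridge at two points, whereas a confidence band must control a whole interval.

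2. This paper gives finite-sample guarantees for independent samples. They permit a strictly smaller shift than that of RLJ (2026) when $\delta\le0.05$ and $n\ge24$, and for each $\delta\le0.5$ when $n$ is large.
   **Context:** The published extension of the underlying band to non-identical distributions requires a larger shift.

3. This paper gives a data-dependent shift with guaranteed coverage for samples grouped into tasks. With at least two identically distributed runs per task, and under regularity conditions, it is asymptotically optimal among all valid bounds.
   **Context:** The strategy follows Romano & Wolf (2000). This further gain takes effect only for very large $n$.

## Abstract

A known high-confidence lower bound on the IQM shifts the empirical distribution function by the amount that the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality prescribes. For each fixed $\delta\le0.5$, we show that the smallest valid fixed shift is asymptotically $c_\delta/\sqrt n$, where $c_\delta$ solves a bivariate Gaussian equation and is smaller than the DKW constant. The constant is the same for i.i.d. samples and for arbitrary independent samples, for which the target is the IQM of the average distribution. We also prove finite-sample bounds that improve on the DKW shift whenever $\delta\le0.05$ and $n\ge24$. Finally, we give a valid data-dependent shift for tasks with at least two runs each. It is asymptotically optimal when runs of a task are identically distributed, the limiting quartiles are unique, and the limiting within-task variance is positive.

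## 1 Introduction

Reinforcement learning (RL) results are often summarized by the IQM of scores pooled over tasks and runs (Agarwal et al., 2021). Theorem 2 of RLJ (2026) gives a lower bound on the IQM with guaranteed coverage for i.i.d. samples that are bounded from below. It leaves two questions open.

First, its proof makes a band contain the entire distribution function, although only one parameter is being bounded. That paper notes that tighter intervals may exist.

Second, runs on different tasks are not identically distributed, so the theorem does not cover pooled scores. Moreover, differences between fixed tasks are not sampling noise and ideally should not widen the interval.

**Summary of contributions (in order of presentation).** We keep the formula of RLJ (2026) and change only its shift, assuming independent samples throughout. **(Contribution 2)** Theorem 1 bounds the failure probability without using a band. **(Contribution 1)** Theorem 2 identifies the asymptotically optimal fixed shift. **(Contribution 3)** Theorem 3 chooses the shift from the data and, under regularity conditions, asymptotically pays only for variation within tasks.

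## 2 Background and Notation

**Samples and the IQM.** Let $X_1,\dots,X_n$ be independent real random variables with a known lower bound $a\in[-\infty,\infty)$. Let $F$ be the average of their cumulative distribution functions (CDFs), which we call the *pooled CDF*. Write $Q(u):=\min\{x:F(x)\ge u\}$, $Q_1:=Q(1/4)$, and $Q_3:=Q(3/4)$. The parameter is
$$\theta:=\mathrm{IQM}(F)=2\int_{1/4}^{3/4}Q(u)\,du,$$
which equals Definition 1 of RLJ (2026) by Fubini's theorem.

**The shifted IQM.** Let $F_n$ be the empirical CDF and $Z_1\le\dots\le Z_n$ the order statistics. Put $\hat Q(u):=Z_{\lceil nu\rceil}$ for $u\in(0,1]$ and $\hat Q(u):=a$ for $u\le0$. For a *shift* $\epsilon>0$, define
$$L(\epsilon):=2\int_{1/4}^{3/4}\hat Q(u-\epsilon)\,du.$$
This is non-increasing in $\epsilon$, and it does not involve $a$ if $\epsilon\le1/4$. For finite $a$ it is the IQM of the CDF that equals $\min\{1,F_n+\epsilon\}$ on $[a,\infty)$ and zero elsewhere. The bound of RLJ (2026) is therefore $L(\epsilon_{\rm DKW})$, where $\epsilon_{\rm DKW}:=\sqrt{\ln(1/\delta)/(2n)}$.

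**Worst-case failure probability.** Let $p_n(\epsilon)$ be the supremum of $\Pr(L(\epsilon)>\theta)$ over all independent samples and lower bounds $a$. Let $p_n^{\rm iid}(\epsilon)$ be the supremum over i.i.d. samples in $[0,1]$, with $a=0$. A shift has *guaranteed coverage* if $p_n(\epsilon)\le\delta$.

**Normal distribution.** We write $\varphi$ and $\Phi$ for the standard normal density and CDF, $\bar\Phi:=1-\Phi$, and $z_\delta:=\bar\Phi^{-1}(\delta)$. Also, $x_+:=\max\{x,0\}$.

## 3 Related Work

**Confidence intervals based on bands.** RLJ (2026) follows Anderson (1969) and uses Massart's (1990) form of the DKW inequality. Bands can be localized (Maillard, 2021; Reeve, 2024) or tailored to a quantile-based parameter (Snell et al., 2023; Deng et al., 2023). These methods still require simultaneous coverage of many quantiles.

**Samples that are not identically distributed.** Bretagnolle (1981) extended the DKW inequality to independent samples at the cost of a factor $e$; see Périer et al. (2026) for the bound $e\cdot e^{-2n\epsilon^2}$. Shorack (1973) gave limit theory for functions of order statistics in this setting. Einmahl & He (2026) use heterogeneity to shorten intervals for quantiles.

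**Valid and efficient intervals (not for the IQM).** For a bounded mean, Romano & Wolf (2000) combined guaranteed coverage with asymptotic efficiency. Ming et al. (2026) proved that Gaffke's interval is also efficient.

**Results without guaranteed coverage.** The stratified bootstrap (Agarwal et al., 2021) and the L-statistic bounds of Chen et al. (2025) are asymptotic. Stigler (1973) showed that a gap at a trimming point makes the limit of the trimmed mean non-normal. Such a gap produces our worst case.

## 4 The Shifted IQM as a Function of Counts

Assume that $a$ is finite or $\epsilon\le1/4$, since otherwise $L(\epsilon)=-\infty$ and the bound cannot fail. Write
$$d:=n\epsilon,\qquad K:=n/4+d,\qquad S_x:=\#\{i:X_i>x\},\qquad m_x:=\mathbb ES_x,$$
and let $g(s):=\min\{\max\{s,n/4\},3n/4\}$.

### 4.1 The Error as an Integral

**Lemma 1.** $\ \frac n2\big(L(\epsilon)-\theta\big)=\int_a^\infty\big(g(S_x-d)-g(m_x)\big)\,dx.$

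*Proof.* For $u\in(1/4,3/4)$,
$$\hat Q(u-\epsilon)-Q(u)=\int_a^\infty\big(\mathbf 1\{u>F_n(x)+\epsilon\}-\mathbf 1\{u>F(x)\}\big)\,dx.$$
Integrate over $u$. The set $\{u\in(1/4,3/4):u>1-s/n\}$ has length $g(s)/n-1/4$. □

Let $I_i$ be $1$ if $X_i>Q_3$ and $0$ if $X_i<Q_3$. If $X_i=Q_3$, determine $I_i$ by an independent coin, with the bias chosen so that $T:=\sum_iI_i$ has mean exactly $n/4$.

The integrand in Lemma 1 is non-positive for $x<Q_1$. For $x\ge Q_3$ we have $S_x\le T$, so the integrand vanishes if $T\le K$. For $x\in[Q_1,Q_3)$ we have $y_x:=m_x-n/4\in(0,n/2]$. Hence
$$L(\epsilon)>\theta\ \text{ and }\ T\le K\ \implies\ \int_{Q_1}^{Q_3}H_x\,dx>0,\qquad H_x:=\max\{S_x-m_x-d,\,-y_x\}.\tag{1}$$

### 4.2 From the Integral to a Single Count

The next lemma replaces the band. It adapts Hoeffding's (1963) averaging argument to hinge functions, which were used for tail bounds by Bentkus (2004).

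**Lemma 2.** Let $A$ be an event, $J\subseteq[Q_1,Q_3)$ an interval, and $t_x>0$ a bounded measurable function. If $\mathbb E[\mathbf 1_A(t_x+H_x)_+]\le\gamma t_x$ for all $x\in J$, where $\gamma\ge0$, then $\Pr\big(A\cap\{\int_JH_x\,dx>0\}\big)\le\gamma$.

*Proof.* On this event, $\mathbf 1_A\int_J(t_x+H_x)_+\,dx>\int_Jt_x\,dx>0$. Apply Markov's inequality. □

**Lemma 3.** For $t>0$, put $k_x:=m_x+d-t$. Then
$$\Pr(L(\epsilon)>\theta)\le\Pr(T>K)+\sup_{x\in[Q_1,Q_3)}\max\left\{\frac1t\int_{k_x}^\infty\Pr(S_x>s)\,ds,\ \int_{k_x-1}^{k_x}\Pr(S_x>s)\,ds\right\},$$
where an empty supremum is zero.

*Proof.* Use (1) and Lemma 2 with $A=\{T\le K\}$ and $t_x=\min\{t,y_x\}$. If $y_x\ge t$, then $(t_x+H_x)_+=(S_x-k_x)_+$, which gives the first term of the maximum.

If $y_x<t$, then $t_x+H_x=(S_x-K)_+$. Let $\xi_i:=\mathbf 1\{X_i>x\}-I_i\in\{0,1\}$, and let $S_x^{(i)}$ be the count $S_x$ with sample $i$ omitted. On $A$, since $S_x-T$ is a non-negative integer,
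$$(S_x-K)_+\le(S_x-T)\min\{1,(S_x-K)_+\}=\sum_i\xi_i\min\{1,(S_x^{(i)}+1-K)_+\}.$$
Now $\xi_i$ is independent of $S_x^{(i)}$, $S_x^{(i)}\le S_x$, and $\sum_i\mathbb E\xi_i=y_x$. So the right side has expectation at most
$$y_x\,\mathbb E\min\{1,(S_x+1-K)_+\}=y_x\int_{K-1}^K\Pr(S_x>s)\,ds.$$
Since $K=m_x+d-y_x>k_x$, this gives the second term. □

## 5 Confidence Intervals for the IQM

### 5.1 High-Confidence Lower Bound on IQM

**Theorem 1 (Finite-Sample Guarantee).** For independent samples, the following hold.

**(a)** For all $n\ge1$ and $h\ge0$, with $z:=\varphi(h)/\bar\Phi(h)$,
$$p_n\Big(\frac z{2\sqrt n}+\frac2n\Big)\le\bar\Phi(h)+\bar\Phi(z).$$
For each $\delta\in(0,0.5]$, a unique $h$ makes the right side equal to $\delta$. The resulting constant $\beta_\delta:=z/2$ satisfies $\beta_\delta<\sqrt{\ln(1/\delta)/2}$.

**(b)** If $\sqrt n\min\{\epsilon,1/4\}\ge1.2$, then
$$p_n(\epsilon)\le\frac{1.2}{\sqrt n\,\min\{\epsilon,1/4\}}\,e^{-2n\epsilon^2}.$$
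In particular, if $\delta\le0.05$ and $n\ge24$, then $p_n(\epsilon_{\rm DKW})\le0.99\,\delta$, and a shift strictly below $\epsilon_{\rm DKW}$ has guaranteed coverage.

To state the exact limit, let $B$ be a standard Brownian bridge and define
$$\psi(\lambda):=\max_{p\in[1/4,\,3/4]}\Pr\big(\max\{B(1/4),B(p)\}>\lambda\big).$$
This function is continuous and strictly decreasing, with $\psi(0)>1/2$ and limit zero. For $\delta\in(0,0.5]$, let $c_\delta>0$ solve $\psi(c_\delta)=\delta$.

**Theorem 2 (Optimal Fixed Shift).** If $\psi(\lambda)<1/2$, then
$$\lim_{n\to\infty}p_n(\lambda/\sqrt n)=\lim_{n\to\infty}p_n^{\rm iid}(\lambda/\sqrt n)=\psi(\lambda).$$
For every fixed $\delta\in(0,0.5]$, we have $\sqrt n\,\inf\{\epsilon:p_n(\epsilon)\le\delta\}\to c_\delta$, and the same holds with $p_n^{\rm iid}$.

**Remark 1.** Taking $p=1/2$ for the lower estimate and using a union bound for the upper estimate gives
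$$\bar\Phi(2\lambda)\le\psi(\lambda)\le\bar\Phi(2\lambda)+\bar\Phi(4\lambda/\sqrt3).\tag{2}$$
So the factor $1/(\sqrt n\,\epsilon)$ gained in Theorem 1(b) has the best possible order. By Donsker's theorem, a one-sided band of height at most $\lambda/\sqrt n$ over the middle half of a continuous distribution fails with limiting probability at least $\Pr(\max_{[1/4,3/4]}B>\lambda)>\psi(\lambda)$. Thus even a localized band cannot justify the constant $c_\delta$.

### 5.2 Proof of Theorem 1

**Property 1** (Hoeffding, 1956, Theorem 4; Zubkov & Serov, 2013). Let $S$ be a sum of $n$ independent Bernoulli variables with mean $m\in(0,n)$, and let $Y\sim\mathrm{Bin}(n,m/n)$. For integers $k\in[m,n)$,
$$\Pr(S>k)\le\Pr(Y>k)\le\bar\Phi\Big(\sqrt{2n\,\mathrm{KL}(k/n\,\|\,m/n)}\Big),$$
where KL is the Bernoulli relative entropy.

Taking $k=\lfloor m+w\rfloor$ and using Pinsker's inequality, we obtain
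$$\Pr(S>m+w)\le\Pr(Y>m+w)\le\bar\Phi\big(2(w-1)/\sqrt n\big)\qquad\text{for real }w\ge1.\tag{3}$$

**Part (a).** Apply Lemma 3 with $t=(z-h)\sqrt n/2>0$, so that $k_x-m_x=h\sqrt n/2+2$. By (3), $\Pr(T>K)\le\bar\Phi(z)$, and the second term of the maximum is at most $\bar\Phi(h)$. The first term is at most
$$\frac1{z-h}\int_h^\infty\bar\Phi(v)\,dv=\frac{\varphi(h)-h\bar\Phi(h)}{z-h}=\bar\Phi(h).$$

The derivative $z'=z(z-h)$ lies in $(0,1)$, because $1-z'$ is the variance of a standard normal variable conditioned to exceed $h$. Hence $\bar\Phi(h)+\bar\Phi(z)$ decreases from $0.712\ldots$ to zero.

Both $\bar\Phi(h)e^{z^2/2}$ and $\bar\Phi(z)e^{z^2/2}$ decrease in $h$. The first has logarithmic derivative $z(z'-1)$, and the second is a multiple of Mills' ratio. At $h=0$ their sum is less than $0.713\,e^{1/\pi}<1$. Therefore $\delta<e^{-z^2/2}$, which is the claim about $\beta_\delta$.

**Part (b).** We again use Lemma 3, but bound binomial point probabilities directly to avoid the term $2/n$. The calculation is in Supplementary Section 8. □

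### 5.3 Proof of Theorem 2

**Main idea:** Up to a negligible probability, failure requires either $T$ or one other bounded sum to be large. A three-point distribution makes either event sufficient.

**Property 2** (Ehrhard, 1983). If $G$ is a nondegenerate Gaussian vector and $\mathcal C$ is convex, then $v\mapsto\Phi^{-1}(\Pr(G+v\in\mathcal C))$ is concave.

**Lemma 4.** Let $G,G'$ be centered Gaussian vectors in $\mathbb R^2$ with $\mathrm{Cov}\,G\preceq\mathrm{Cov}\,G'$, and let $\mathcal C=(-\infty,\lambda]^2$ with $\lambda>0$. If $\Pr(G'\in\mathcal C)>1/2$, then $\Pr(G\in\mathcal C)\ge\Pr(G'\in\mathcal C)$.

*Proof.* No centered Gaussian law puts mass on the boundary of $\mathcal C$. By adding a vanishing multiple of the identity to both covariances, we may therefore assume that $G$ is nondegenerate. Write $G'=G+G''$ with independent centered Gaussian terms. The concave function $f$ of Property 2 satisfies $f(v)\le f(0)+\ell(v)$ for some linear $\ell$. Hence
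$$\tfrac12<\Pr(G'\in\mathcal C)\le\mathbb E\,\Phi\big(f(0)+\ell(G'')\big)=\Phi\Big(f(0)\big/\sqrt{1+\mathrm{Var}\,\ell(G'')}\Big).$$
So $f(0)>0$, and the right side is at most $\Phi(f(0))=\Pr(G\in\mathcal C)$. □

**Upper bound.** Suppose $\psi(\lambda)<1/2$, and take arbitrary independent samples for each $n$. Put $d=\lambda\sqrt n$, $\nu:=n^{2/5}$, and $A:=\{T\le K-\nu\}$. Split $[Q_1,Q_3)$ into the intervals $J_1:=\{x:y_x<n^{3/5}\}$ and $J_2:=\{x:y_x\ge n^{3/5}\}$. By (1), failure on $A$ makes the integral of $H_x$ positive over $J_1$ or over $J_2$.

*The interval $J_1$.* The variable $D_x:=S_x-T-y_x$ is a centered sum of independent Bernoulli variables, with variance at most $y_x$. Take $t_x=\min\{y_x,\nu/2\}$. On $A$ we have $H_x\le\max\{D_x-\nu,-y_x\}$, so
$$(t_x+H_x)_+\le(D_x-\nu/2)_+\le D_x^2/(2\nu).$$
Lemma 2 then gives
$$\Pr\Big(A\cap\Big\{\int_{J_1}H_x\,dx>0\Big\}\Big)\le\max\{1/(2\nu),\,n^{3/5}/\nu^2\}\to0.$$

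*The interval $J_2$.* The events $\{S_x<K\}$ are nested. By Chebyshev's inequality, their union over $x\in J_2$ has probability at most $n/(4(n^{3/5}-d)^2)\to0$. Outside this union, $H_x=S_x-m_x-d$ on $J_2$. A positive integral then means that $W>d$, where
$$V_i:=\frac1{|J_2|}\int_{J_2}\mathbf 1\{X_i>x\}\,dx,\qquad W:=\sum_i(V_i-\mathbb EV_i).$$
If $|J_2|=0$, set $V_i:=I_i$. In both cases,
$$\Pr(L(\epsilon)>\theta)\le\Pr\big(\max\{T-n/4,\,W\}>d-\nu\big)+o(1).\tag{4}$$

*The covariance.* Let $(I,V)$ be $(I_i,V_i)$ at an independent uniform index, and put $p:=\mathbb EV\in[1/4,3/4]$. Since $I\le V\le1$, we have $\mathbb E[IV]=1/4$ and $\mathrm{Var}\,V\le p(1-p)$. By the law of total covariance,
$$\frac1n\mathrm{Cov}\begin{pmatrix}T\\W\end{pmatrix}\preceq\mathrm{Cov}\begin{pmatrix}I\\V\end{pmatrix}\preceq\begin{pmatrix}3/16&(1-p)/4\\(1-p)/4&p(1-p)\end{pmatrix}=\mathrm{Cov}\begin{pmatrix}B(1/4)\\B(p)\end{pmatrix}.$$
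Every subsequence has a further subsequence along which $p$ and the leftmost matrix converge. The summands are bounded, so Lindeberg's theorem applies. By Lemma 4, the limit of the right side of (4) is at most $\psi(\lambda)$. Thus $\limsup p_n(\lambda/\sqrt n)\le\psi(\lambda)$.

**Lower bound.** Fix any $\lambda>0$ and $p\in(1/4,3/4)$. Take i.i.d. samples equal to $0,\zeta,1$ with probabilities $1-p$, $p-1/4$, $1/4$, where $0<\zeta<1$. By Lemma 1,
$$\tfrac n2\big(L(\epsilon)-\theta\big)=\zeta\big(g(S_0-d)-np\big)+(1-\zeta)\big(g(S_\zeta-d)-n/4\big).$$
The second term is never negative, so $S_0>np+d$ causes failure. If $S_\zeta>K$, the last factor is at least a positive number depending only on $n$ and $d$. So for sufficiently small $\zeta=\zeta_n$, this event also causes failure. The joint law of $(S_0,S_\zeta)$ does not depend on $\zeta$, and the central limit theorem gives
$$\liminf p_n^{\rm iid}(\lambda/\sqrt n)\ge\Pr\big(\max\{B(1/4),B(p)\}>\lambda\big).$$
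The supremum of the right side over $p$ is $\psi(\lambda)$.

Finally, the shift $\lambda/\sqrt n$ is eventually valid if $\lambda>c_\delta$. If $\lambda<c_\delta$, it is eventually invalid even for i.i.d. samples. Monotonicity in the shift completes the proof. □

### 5.4 A Data-Dependent Shift

Before sampling, partition the indices into groups $A$ of size at least two, such as the runs of each task. Define the seminorm
$$\|v\|^2:=\frac1n\sum_A\frac1{|A|-1}\sum_{i<j,\ i,j\in A}(v_i-v_j)^2.$$
Let $\epsilon_0:=\beta_{0.99\delta}/\sqrt n+2/n$. If $\delta\le0.05$ and $n\ge24$, replace $\epsilon_0$ by its minimum with $\epsilon_{\rm DKW}$. By Theorem 1, $p_n(\epsilon_0)\le0.99\delta$. Put
$$\alpha:=\frac\delta{100n},\qquad\eta:=\max\Big\{\epsilon_0,\sqrt{\tfrac{\ln(14/\alpha)}{2n}}\Big\},\qquad f(\gamma,\tau):=\frac{\gamma+\tau z_{\delta-\alpha-\gamma}}{\sqrt n},$$
with $f:=\infty$ if $\gamma\ge\delta-\alpha$.

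If $\eta\ge1/12$, set $\hat\epsilon:=\epsilon_0$. Otherwise let $\hat R:=\hat Q(3/4-\eta)-\hat Q(1/4+\eta)$, and again set $\hat\epsilon:=\epsilon_0$ if $\hat R=0$. In the remaining case, define
$$\hat V_i:=\min\Big\{1,\frac{(X_i-\hat Q(1/4+\eta))_+}{\hat R}\Big\},\qquad\hat\rho:=\sum_{u\in\{1/4,3/4\}}\frac{\hat Q(u+3\eta)-\hat Q(u-3\eta)}{\hat R},$$
$$\hat\tau:=\|\hat V\|+2\hat\rho+\sqrt\eta,\qquad\hat\gamma:=\sqrt{n^{-1/2}+\hat\rho\,(1+\sqrt n\,\epsilon_0)},\qquad\hat\epsilon:=\min\{\epsilon_0,f(\hat\gamma,\hat\tau)\}.$$

**Definition 1.** A sequence of grouped samples, indexed by $n$, is *regular* if:

- samples in the same group are identically distributed;
- the pooled CDFs converge weakly to a CDF whose quantile function is continuous at $1/4$ and $3/4$;
- $\frac4n\sum_i\mathrm{Var}\big(\min\{\max\{X_i,Q_1\},Q_3\}\big)\to\sigma^2>0$.

This allows few tasks with many runs, as well as many tasks with two runs each.

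**Theorem 3 (Optimal Data-Dependent Shift).** Let $\delta\in(0,0.5]$.

**(a)** For all independent samples and every partition as above, $\Pr(\theta\ge L(\hat\epsilon))\ge1-\delta$. If $\delta\le0.05$ and $n\ge24$, then $L(\hat\epsilon)\ge L(\epsilon_{\rm DKW})$ on every sample.

**(b)** Along a regular sequence, $\sqrt n\,(\theta-L(\hat\epsilon))$ converges in distribution to $N(\sigma z_\delta,\sigma^2)$.

**(c)** Let $L'_n$ be any lower bounds with coverage at least $1-\delta$ for all independent samples that are bounded below by $a$ and identically distributed within groups. Along a regular sequence, for every $c>0$,
$$\limsup_{n\to\infty}\Pr\big(\sqrt n\,(\theta-L'_n)<c\big)\le\Phi(c/\sigma-z_\delta).$$
By (b), $L(\hat\epsilon)$ attains this limit for every $c>0$.

*Proof.* See Supplementary Section 9. □

### 5.5 High-Confidence Upper Bound and Two-Sided Interval

Negating the samples negates the IQM (RLJ, 2026, Lemma 6). Applying our bounds to $-X_1,\dots,-X_n$ and negating the result therefore gives upper bounds. Using $\delta/2$ on each side gives a two-sided interval with guaranteed coverage. Our optimality statements concern one-sided bounds.

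## 6 Numerical Comparisons

Take $\delta=0.05$. Choosing $h=1.8$ shows that $\beta_{0.05}<1.10$, and (2) gives $0.82<c_{0.05}<0.92$. To reach the same shift as the optimal rule, the DKW rule therefore asymptotically needs more than $1.76$ times as many samples.

For an example, take two equally sampled tasks with scores uniform on $[0,1]$ and on $[5,6]$. Then $Q_3-Q_1=5$ and $\sigma^2=5/48$. The *margin* below is the mean of the limiting law of $\sqrt n(\theta-L)$. All entries are evaluations of formulas, not simulations.

| Shift | Limit of $\sqrt n\,\epsilon$ | Margin |
|---|---|---|
| Bretagnolle's band | 1.41 | 14.1 |
| RLJ (2026) | 1.22 | 12.2 |
| Theorem 1(a) | 1.10 | 11.0 |
| Theorem 2 | below 0.92 | below 9.2 |
| Theorem 3, in this example | 0.053 | 0.53 |

The normal approximation that treats the pooled scores as i.i.d. has margin $7.8$ here.

## 7 Discussion

We claim no improvement on the i.i.d. bound of RLJ (2026) for $n<24$. For $\delta>0.05$ we claim one only for large $n$. Theorem 2 is a limit statement, and Theorem 1 does not attain its constant.

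The constants in Theorem 3 are not tuned. Since $\hat\gamma\ge n^{-1/4}$, the data-dependent shift equals $\epsilon_0$ unless $n>\delta^{-4}$. At the sample sizes common in RL, Theorem 1 is therefore the result to use. Obtaining the gain from task structure at those sizes remains open.

# Supplementary Materials

## 8 Proof of Theorem 1(b)

### 8.1 Binomial Point Probabilities

**Lemma 5.** Let $n\ge24$, $p\in[1/4,3/4]$, and $Y\sim\mathrm{Bin}(n,p)$. If $i$ is an integer with $w:=i-np\ge\sqrt{3n/4}$, then $\Pr(Y=i)\le n^{-1/2}e^{-2w^2/n}$.

*Proof.* Assume $i\le n$, and put $u=i/n$ and $s=1-u$. Then $\Pr(Y=i)=P\,e^{-2w^2/n-E}$, where
$$P:=\Pr(\mathrm{Bin}(n,u)=i),\qquad E:=n\int_p^u(u-v)\Big(\frac1{v(1-v)}-4\Big)dv\ge0.$$
We must show that $\sqrt nP\le e^E$. For $s>0$, Stirling's bounds give $\sqrt nP\le(2\pi us)^{-1/2}$, which is below $1$ for $1/4\le u\le4/5$.

Now let $s<1/5$. Restrict the integral to $[u-\sqrt{3/(4n)},u]$ and apply Jensen's inequality to obtain
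$$E\ge\phi(b):=\frac38\Big(\frac1{b(1-b)}-4\Big),\qquad b:=s+(3n)^{-1/2}<s+0.118.$$
The function $be^{\phi(b)}$ decreases on $(0,1/4]$, because there $b(1-b)^2\le\frac9{64}<\frac38(1-2b)$. There are three cases.

- **Case 1: $s\ge1/8$.** Then $\sqrt nP<1.21<e^{\phi(0.318)}\le e^E$.
- **Case 2: $0<s<1/8$.** Since $s\ge1/n$, we have $b\le(8^{-1/2}+3^{-1/2})\sqrt s$, and so $\sqrt nP\le0.4/b$. Since $b<0.243$, we have $be^{\phi(b)}>0.41$.
- **Case 3: $s=0$.** Then $\sqrt nP=1/(\sqrt3\,b)$. Since $b<0.118$, we have $be^{\phi(b)}>0.9$. □

### 8.2 Summing the Tails

If $\epsilon\ge3/4$, then $L(\epsilon)=a\le\theta$. Otherwise put
$$\kappa:=4\epsilon<3,\qquad r:=e^{-\kappa},\qquad t:=\frac r{1-r},\qquad C:=n^{-1/2}e^{-2n\epsilon^2}.$$
The hypothesis implies $n\ge24$, $d\ge1.2\sqrt n$, and
$$t+1=\frac1{1-r}\le\frac{1.582}{\min\{\kappa,1\}}\le0.33\sqrt n.$$
So $d-t-1\ge0.87\sqrt n>\sqrt{3n/4}>1$. By (3), we may replace each count in Lemma 3 by a binomial variable $Y$ with the same mean $m$. Lemma 5 and the tangent bound $2w^2/n\ge2d^2/n+\kappa(w-d)$ give
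$$\Pr(Y=i)\le Ce^{-\kappa(i-m-d)}\qquad\text{for }i\ge m+d-t-1.$$
In particular, $\Pr(T>K)\le C/(1-r)$.

Let $v:=\lfloor k_x\rfloor+1-k_x$. The two terms of the maximum in Lemma 3 are at most
$$Ce^{\kappa(t-v)}\,\frac1t\sum_{l\ge0}(v+l)r^l\qquad\text{and}\qquad Ce^{\kappa(t-v)}\Big(\frac vr+\frac1{1-r}\Big).$$
Both equal $Ce^{\kappa(t-v)}(v+t)/r$. Using $(v+t)e^{-\kappa v}\le e^{\kappa t-1}/\kappa$ and $1+2t=\coth(\kappa/2)$, we obtain
$$p_n(\epsilon)\le CM(\kappa),\qquad M(\kappa):=\frac1{1-e^{-\kappa}}+\frac{e^{\kappa\coth(\kappa/2)-1}}\kappa.$$
The function $\kappa\coth(\kappa/2)$ is increasing and convex, so $\kappa M(\kappa)$ is increasing and $M$ is convex. Since $M(1)<4.79$ and $M(3)<4.43$, it follows that $M(\kappa)\le4.8/\min\{\kappa,1\}$ on $(0,3]$. This is the stated bound.

If $\delta\le0.05$ and $n\ge24$, then $\sqrt n\min\{\epsilon_{\rm DKW},1/4\}>1.223$. Hence $p_n(\epsilon_{\rm DKW})\le0.99\delta$. The bound is continuous in $\epsilon$, so it also certifies a strictly smaller shift. □

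## 9 Proof of Theorem 3

We use two known results.

**Property 3** (McDiarmid, 1989). Suppose that changing any one of $n$ independent variables changes a statistic by at most $1/n$. Then a deviation from its mean by at least $\eta$ in a given direction has probability at most $e^{-2n\eta^2}$.

**Property 4** (Goldstein, 2010, Theorem 1.1). A sum $W$ of independent centered variables $Y_i$, with variance $v^2>0$, can be coupled with a standard normal $G$ so that $\mathbb E|W-vG|\le\sum_i\mathbb E|Y_i|^3/v^2$. If all $|Y_i|\le1$, the right side is at most $1$.

The comparison with $L(\epsilon_{\rm DKW})$ follows from $\hat\epsilon\le\epsilon_0$. Coverage is immediate if $\eta\ge1/12$, so assume $\eta<1/12$.

### 9.1 Linearization

Put $R:=Q_3-Q_1$ and $V_i:=R^{-1}\int_{Q_1}^{Q_3}\mathbf 1\{X_i>x\}\,dx$, with $V_i:=0$ if $R=0$. Let $W:=\sum_i(V_i-\mathbb EV_i)$ and $\tau^2:=\mathrm{Var}(W)/n\le1/4$. Expanding the squares shows that $\mathbb E\|V\|^2\ge\tau^2$, with equality if samples within each group are identically distributed.

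Let $\mathcal G$ be the event that $\big|\|V\|^2-\mathbb E\|V\|^2\big|\le\eta$ and
$$\hat Q(v-\eta)\le Q(v)\le\hat Q(v+\eta)\qquad\text{for }v\in\{u-2\eta,\,u,\,u+\eta\},\ u\in\{1/4,3/4\}.$$
Property 3, applied to $\|V\|^2$, $F_n(Q(v))$, and $F_n(Q(v)-)$, gives $\Pr(\mathcal G^c)\le14e^{-2n\eta^2}\le\alpha$.

On $\mathcal G$ we have $\hat R\le R$. If $R=0$, then $\hat\epsilon=\epsilon_0$ on $\mathcal G$, and the failure probability is at most $0.99\delta+\alpha\le\delta$. Assume from now on that $R>0$.

Let $N_u:=[Q(u-2\eta),Q(u+\eta)]$, $N:=N_{1/4}\cup N_{3/4}$, and $\rho:=|N|/R$. On $\mathcal G$, both $Q(u)$ and $\hat Q(u-\epsilon)$ lie in $N_u$ for every $\epsilon\le\epsilon_0$. For $x\notin N$, the numbers $S_x-d$ and $m_x$ therefore lie in the same linear piece of $g$. So the integrand in Lemma 1 equals $(S_x-m_x-d)\mathbf 1\{Q_1\le x<Q_3\}$ there. For $x\in N$, it differs from this by at most $|S_x-m_x-d|$. Hence, on $\mathcal G$ and for all $\epsilon\le\epsilon_0$,
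$$\Big|\frac{\sqrt n\,(L(\epsilon)-\theta)}{2R}-\Big(\frac W{\sqrt n}-\sqrt n\,\epsilon\Big)\Big|\le\Xi:=\frac1{R\sqrt n}\int_N\big(|S_x-m_x|+n\epsilon_0\big)\,dx.\tag{5}$$
Moreover, $\mathbb E\,\Xi\le\rho(1+\sqrt n\,\epsilon_0)$.

### 9.2 Coverage

Put $\gamma:=\sqrt{n^{-1/2}+\rho(1+\sqrt n\,\epsilon_0)}$ and $\epsilon^*:=\min\{\epsilon_0,f(\gamma,\tau)\}$. Both are deterministic.

We first show that $\hat\epsilon\ge\epsilon^*$ on $\mathcal G$. This is clear if $\hat R=0$. Otherwise the quantile inequalities give $\rho\le\hat\rho$ and $\omega:=1-\hat R/R\le\hat\rho$. The interval defining $\hat V$ lies inside $[Q_1,Q_3]$, so $V=(1-\omega)\hat V+\omega U$ for some $U\in[0,1]^n$. Since $\|\cdot\|\le1$ on $[0,1]^n$,
$$\big|\|V\|-\|\hat V\|\big|\le2\hat\rho.\tag{6}$$
Thus $\tau\le\|V\|+\sqrt\eta\le\hat\tau$ and $\gamma\le\hat\gamma$. Because $\delta\le0.5$, the function $f$ is non-decreasing in both arguments, which proves the claim.

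It remains to show that $\Pr(\mathcal G\cap\{L(\epsilon^*)>\theta\})\le\delta-\alpha$. If $\epsilon^*=\epsilon_0$, this follows from $p_n(\epsilon_0)\le0.99\delta$. Otherwise, take $G$ from Property 4, or any standard normal variable if $\tau=0$. By (5), the event implies
$$\tau G>\tau z_{\delta-\alpha-\gamma}\qquad\text{or}\qquad|W/\sqrt n-\tau G|+\Xi>\gamma.$$
The first alternative has probability at most $\delta-\alpha-\gamma$. The variable in the second has mean at most $\gamma^2$, so that alternative has probability at most $\gamma$. This proves (a).

### 9.3 Limiting Distribution

Along a regular sequence, $\eta\to0$, $\alpha\to0$, and $F_n(x)-F(x)\to0$ in probability for each $x$. Population and empirical quantiles at levels tending to $1/4$ or $3/4$ therefore converge to the limiting quartiles, the latter in probability. Since $2R\tau\to\sigma>0$, we have $R\to R_\infty>0$ and $\tau\to\tau_\infty>0$. Hence $\rho$, $\hat\rho$, $\hat\gamma$, and $\Xi$ tend to zero in probability.

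By (6) and $\mathbb E\|V\|^2=\tau^2$, we get $\hat\tau\to\tau_\infty$ in probability. The limit of $\sqrt n\,\epsilon_0$ exceeds $z_\delta/2\ge\tau_\infty z_\delta$, so $\sqrt n\,\hat\epsilon\to\tau_\infty z_\delta$ in probability. Part (b) now follows from (5) and the central limit theorem for $W$.

### 9.4 Optimality

Fix $k>0$, and tilt the law of each $X_i$ by the density $1-k(V_i-\mathbb EV_i)/\sqrt n$. For large $n$, this defines a product law $\Pr'$ with the same supports and with identical distributions within groups. Let $\theta'$ and $m'_x$ be its IQM and expected counts. Then
$$m'_x-m_x=-\frac k{\sqrt n}\sum_i\mathrm{Cov}(\mathbf 1\{X_i>x\},V_i),\qquad|m'_x-m_x|\le k\sqrt n.$$
Since $\eta\sqrt n\to\infty$, the new quartiles eventually lie in $N_{1/4}$ and $N_{3/4}$. The argument for (5) gives
$$\tfrac n2(\theta'-\theta)=\int_{Q_1}^{Q_3}(m'_x-m_x)\,dx+O(|N|\sqrt n)=-kR\tau^2\sqrt n+o(\sqrt n).$$
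So $\sqrt n(\theta-\theta')\to k\tau_\infty\sigma$.

Under the original law, the log-likelihood ratio is $-kW/\sqrt n-k^2\tau_\infty^2/2+o_P(1)$, which is asymptotically normal. Coverage requires $\Pr'(L'_n>\theta')\le\delta$. The Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 15) therefore give
$$\limsup\Pr(L'_n>\theta')\le\Phi(k\tau_\infty-z_\delta).$$
If $k\tau_\infty\sigma>c$, then eventually $\{\sqrt n(\theta-L'_n)<c\}\subseteq\{L'_n>\theta'\}$. Letting $k\tau_\infty$ decrease to $c/\sigma$ proves (c). □
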